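# On the advantage of overlapping clusters for minimizing the communication of random walks

Claude

*Autonomous unpublished manuscript*

## Abstract

A large graph is stored on many machines in clusters of volume at most $B$, and a random walk has to swap machines whenever it leaves its current cluster. We study the problem of minimizing the long-run rate of swaps. For disjoint clusters this is balanced partitioning. Under the Small-Set Expansion Hypothesis it has no constant-factor approximation, even if $B$ may be exceeded by any constant factor.

We prove that overlap removes this barrier. If the number of clusters is unbounded, there is a polynomial-time $(1+\epsilon)$-approximation with volumes $O(B/\epsilon^2)$, and an $O(1/\epsilon)$-approximation with volumes $(1+\epsilon)B$. If each vertex may lie in three clusters, then for every fixed $\epsilon$ there is a randomized $O(\log k)$-approximation with volumes $(1+\epsilon)B$, where $k=\mathrm{vol}(V)/B$. Under the same hypothesis this ratio is optimal up to a constant. For a budget of $K$ clusters we obtain ratio $O(\log K\log\log K)$, using $2K$ clusters of volume at most $(1+\epsilon)B$.

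We also determine how much overlap can lower the optimum. A clustering with swap rate $\rho$ and at most $r$ copies of each vertex can be *uncrossed* to at most $s$ copies, for any $3\le s\le r$, with rate $O(\rho\log r/\log s)$. It can be uncrossed to a partition with rate $O(\sqrt{\rho\log r})$. Both bounds are tight.

## 1 Introduction

Graph clustering decides how a graph is laid out in a distributed system. Each cluster is given to one machine, and two resources compete:

– *Memory.* A machine stores the edges incident to its cluster, so the volume of a cluster is limited.

– *Communication.* Sampling and ranking algorithms explore the graph by random walks. A walk runs locally until it steps out of the current cluster, and must then be sent to another machine.

**Non-overlapping clustering.** With disjoint clusters, the walk is sent whenever it crosses a cut edge. The rate of communication is the volume-weighted sum of the conductances of the clusters.

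**Overlapping clustering.** With overlap, the walk can be sent to a machine that holds the current vertex far from its boundary. Andersen, Gleich and Mirrokni [1] proposed choosing the clusters to minimize the resulting *swapping probability*. They proved that overlap gives a quadratic gain on the cycle, and gave a heuristic for general graphs. We know of no earlier approximation guarantee for their problem.

Khandekar, Kortsarz and Mirrokni [10], motivated in part by this application, asked for a rigorous comparison of the two models. They singled out two possible advantages of overlap: a smaller optimum, and a better approximation ratio. For the maximum conductance they proved the first, and supported the second by comparing two upper bounds. For the sum of conductances, their objective closest to total communication, they proved that neither advantage exists beyond constant factors.

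We show that both advantages exist when the communication itself is measured. We find the exact order of the first. For the second we prove a separation, conditional on the Small-Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer [21].

### 1.1 Problem Formulation

Let $G=(V,E)$ be a connected undirected graph on $n$ vertices, with positive integer edge-weights $w$ and loops allowed. Put $\deg(v)=\sum_u w_{uv}$, $\mathrm{vol}(S)=\sum_{v\in S}\deg(v)$ and $\pi(S)=\mathrm{vol}(S)/\mathrm{vol}(V)$. For $\pi(S)\le 1/2$, the conductance $\phi(S)$ is the weight of the edges leaving $S$ divided by $\mathrm{vol}(S)$. The input includes a volume-budget $B$ with $\max_v\deg(v)\le B\le \mathrm{vol}(V)/12$. We write $k=\mathrm{vol}(V)/B$.

A *clustering* is a family $\mathcal F=\{S_i\}$ of sets that cover $V$. Its *overlap* is the largest number of clusters containing one vertex, and its *total volume* is $\sum_i\mathrm{vol}(S_i)$.

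Let $X_0,X_1,\dots$ be the random walk with transition matrix $P(u,v)=w_{uv}/\deg(u)$, started from $\pi$. A *policy* chooses at each time $t$ an index $I_t$ with $X_t\in S_{I_t}$, using $X_0,\dots,X_t$ and its own randomness. The *swap rate* of the clustering is
$$\mathrm{swap}(\mathcal F)=\inf_{\text{policies}}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Pr[I_t\ne I_{t-1}].$$
Merging clusters never increases it. For a partition it equals $\sum_i\pi(S_i)\phi(S_i)$.

The goal is to minimize the swap rate subject to $\mathrm{vol}(S_i)\le B$ for all $i$. There are three variants.

(I) In SwapUnbound there is no other constraint. The optimum is $\mathrm{OPT}_\infty$.

(II) In SwapOverlap the overlap is at most a given $r$. The optimum is $\mathrm{OPT}_r$, and $r=1$ is the non-overlapping problem.

(III) In SwapBound there are at most $K$ clusters. We assume that the instance is feasible.

The policies of [1] swap only when forced, and then move to a cluster determined by the current vertex. This gives the same swap rate. Indeed, discount future costs by a factor below one. The optimal future costs from two clusters then differ by less than one swap, so a policy of this form is optimal. There are finitely many such policies, so one of them is optimal for discount factors arbitrarily close to one, and hence for the average cost.

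Throughout, $0<\epsilon\le1$, and $O_\epsilon(\cdot)$ hides factors that depend on $\epsilon$. As usual, we ignore the exponentially small errors in solving semidefinite programs and in sampling real numbers.

### 1.2 Related work

**Partitioning into disjoint parts.** With a constant-factor violation of the budget, balanced partitioning has ratios $O(\log n)$ [6] and $O(\sqrt{\log n\log k})$ [13]. See [2] for the min-max version. Raghavendra, Steurer and Tulsiani [23] showed that under SSEH some dependence on $n$ is necessary. Our hardness results are derived from their theorem.

**Spectral relaxations.** Raghavendra, Steurer and Tetali [22] approximate the spectral profile at measure $1/k$ within $O(\log k)$. Makarychev, Makarychev, Shan and Vijayaraghavan [16] remove the square root from higher-order Cheeger inequalities by not charging for edges into small buffers. These results are the closest in spirit to Section 4, although they concern other objectives.

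**Replication.** Nodine, Goodrich and Vitter [19] study replicated layouts for worst-case walks. Papp, Böhnlein and Yzelman [20] study replication in partitioning and scheduling with static communication costs. We credit individual techniques where we use them.

### 1.3 Our results

Table 1 lists the approximation results. The algorithms are Theorems 3.1, 4.2 and 4.3, and the lower bounds follow from Theorem 5.2.

| variant | ratio | volumes | hardness under SSEH |
|---|---|---|---|
| no overlap | $O(\sqrt{\log n\log k})$ [13] | $O(B)$ | every function of $k$ [23] |
| overlap $r\ge3$ | $O_\epsilon(\log (kr))$ | $(1+\epsilon)B$ | $\Omega(\log k/\log r)$ |
| $K$ clusters | $O_\epsilon(\log K\log\log K)$, with $2K$ clusters | $(1+\epsilon)B$ | $\Omega(\log K)$ |
| unbounded | $O(1/\epsilon)$ | $(1+\epsilon)B$ | |
| unbounded | $1+\epsilon$ | $O(B/\epsilon^2)$ | |

Table 1: Ratios are measured against the optimum with budget $B$. The algorithms in the second and third rows are randomized. The lower bounds hold for large $k$ even if $B$ and $K$ are exceeded by constant factors.

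The main algorithmic result is the approximation scheme in the last row. The main structural result is the uncrossing theorem, Theorem 2.2. It shows that three copies per vertex, with only an $\epsilon$ fraction of extra storage, come within $O(\log r/\epsilon)$ of any clustering with $r$ copies.

The gain from overlap is not confined to artificial examples. Every unweighted planar graph of bounded degree has a clustering with overlap three and swap rate $O(1/B)$, while partitions of the grid have rate $\Omega(1/\sqrt B)$ (Corollary 2.9).

**Remark 1** *These results do not conflict with the uncrossing lemma of [10]. Conductance charges a cluster as if the walk were spread over all of it, including the boundary. A policy can keep the walk away from the boundary. By Lemma 2.4, its cost is the $\ell_1$ norm of the Laplacian of a fractional assignment, whereas a cut is the $\ell_1$ norm of the gradient. Rounding to disjoint sets preserves only the latter.*

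## 2 Comparing the optima for different amounts of overlap

We begin with an example in which overlap helps. We then show that it never helps more than this.

**Lemma 2.1** *For all integers $\ell\ge1$ and $r\ge24$ there are a graph of maximum degree three and a budget $B$ such that*

1. *$\mathrm{OPT}_r=O(1/(\ell^2\log r))$;*
2. *every partition into parts of volume at most $\mathrm{vol}(V)/12$ has swap rate $\Omega(1/\ell)$.*

**Proof:** Take a 3-regular expander $H$ on $N$ vertices, called branch vertices, and replace each edge by a path of length $\ell$. Then $\mathrm{vol}(V)=3N\ell$.

Let $j=\lfloor\log_2(r/6)\rfloor\ge2$, and use as clusters the balls of radius $j\ell$ around the branch vertices. The overlap is at most $6\cdot2^j\le r$. Let $B$ be the largest volume of a ball, and take $N$ large enough that $B\le\mathrm{vol}(V)/12$. When forced to swap, move to the ball of a nearest branch vertex. To leave that ball, the walk must make at least $j-1$ moves between distinct branch vertices. Each takes $\ell^2$ steps in expectation, so Wald's identity gives item 1.

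For item 2, delete from $H$ every edge whose path is cut by the partition. A remaining component with more than $N/2$ vertices would put volume at least $N\ell/2$ into one part, which is too much. By expansion, $\Omega(N)$ edges were deleted. ■

**Theorem 2.2 (Uncrossing)** *Let $\{S_i\}$ be a clustering with swap rate $\rho$ and overlap at most $r$, where $r\ge2$. In expected polynomial time one can find a clustering $\{S_i'\}$ with $S_i'\subseteq S_i$ that has any chosen one of the following guarantees:*

*(a) it is a partition, with swap rate $O(\sqrt{\rho\log r})$;*

*(b) it has overlap at most $3$, total volume at most $(1+\epsilon)\mathrm{vol}(V)$, and swap rate $O(\rho\log r/\epsilon)$;*

*(c) it has overlap at most $s$ and swap rate $O(\rho\log r/\log s)$, for a given integer $3\le s\le r$.*

**Describing the swap rate.** Let $\langle f,g\rangle=\sum_v\pi(v)f(v)g(v)$ and $L=I-P$. The operator $L$ is self-adjoint, and $L1=0$. Write $a_+=\max(a,0)$ and define
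$$\mathrm{flux}(g)=\langle 1,(Lg)_+\rangle=\tfrac12\langle1,|Lg|\rangle=\max_{0\le\psi\le1}\langle\psi,Lg\rangle .$$
This is a seminorm that vanishes on constants. The *energy* of a map $y$ from $V$ to a Euclidean space is $\mathcal E(y)=\frac12\mathbb E\|y_{X_1}-y_{X_0}\|^2$. For real-valued $g$ it equals $\langle g,Lg\rangle$.

**Lemma 2.3** *(i) If the values of $\psi$ lie in an interval of length $a$, then $\langle\psi,Lg\rangle\le a\cdot\mathrm{flux}(g)$. (ii) For a constant $\theta$, both $\max(g,\theta)$ and $\min(g,\theta)$ have flux at most $\mathrm{flux}(g)$.*

**Proof:** For (i), shift $\psi$ into $[0,a]$. For (ii), let $h=\max(g,\theta)$. If $g(v)\ge\theta$ then $Lh(v)\le Lg(v)$, and otherwise $Lh(v)\le0$. So $(Lh)_+\le(Lg)_+$. Negating $g$ gives the claim for the minimum. ■

**Lemma 2.4** *For a clustering $\mathcal F=\{S_i\}$, each of the following equals $\mathrm{swap}(\mathcal F)$:*

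1. *the minimum of $\sum_i\mathrm{flux}(g_i)$ over functions $g_i\ge0$ that vanish outside $S_i$ and satisfy $\sum_ig_i=1$;*
2. *the same minimum under the weaker condition $\sum_ig_i\ge1$;*
3. *the maximum of $\langle1,\mu\rangle$ over $\mu\ge0$ for which there are $\psi_i:V\to[0,1]$ with $L\psi_i\ge\mu$ on $S_i$ for all $i$.*

*Moreover, there is an optimal policy for which $\Pr[X_t=v,\ I_t\ne I_{t-1}]$ does not depend on $t$.*

**Proof:** Call the three values $z_1,z_2,z_3$.

Given a policy, let $g_i^t(v)=\Pr[I_t=i\mid X_t=v]$. By reversibility, $\Pr[I_{t-1}=i\mid X_t=v]=Pg_i^{t-1}(v)$. Hence
$$\Pr[I_t\ne I_{t-1}]\ge\sum_i\langle1,(g_i^t-Pg_i^{t-1})_+\rangle. \tag{1}$$
Let $\bar g_i$ be the average of $g_i^1,\dots,g_i^T$. By convexity, the average of (1) over $t\le T$ is at least $\sum_i\mathrm{flux}(\bar g_i)-O(1/T)$. Thus $\mathrm{swap}(\mathcal F)\ge z_1$.

Conversely, take $g_i$ attaining $z_1$, and draw $I_0$ from $(g_i(X_0))_i$. On arrival at $v$, update the index by an optimal coupling of the distributions $(Pg_i(v))_i$ and $(g_i(v))_i$. This keeps $g_i^t=g_i$ and makes (1) an equality. So $\mathrm{swap}(\mathcal F)=z_1$, and the last claim of the lemma holds.

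Clearly $z_2\le z_1$. Also $z_3\le z_2$, because
$$\langle1,\mu\rangle\le\sum_i\langle g_i,\mu\rangle\le\sum_i\langle g_i,L\psi_i\rangle\le\sum_i\mathrm{flux}(g_i).$$

It remains to prove $z_1\le z_3$. By the minimax theorem, $z_1$ is the maximum in item 3 without the condition $\mu\ge0$. Fix an optimal signed $\mu$, and choose feasible $\psi_i$ for it that minimize $\sum_{i,v}\psi_i(v)$. Let $m=\max_i\psi_i$. We claim that every $v$ has an index $i$ with
$$\psi_i(v)=m(v)\quad\text{and}\quad L\psi_i(v)=\mu(v).$$
If $m(v)>0$, any maximizing $i$ works. Otherwise we could lower $\psi_i(v)$ slightly, which does not decrease $L\psi_i$ at any other vertex. If $m(v)=0$, every $i$ is maximizing, and some constraint at $v$ is tight because $\mu$ is optimal.

Now put $\mu'=\mu-Lm$ and $\psi_i'=1+\psi_i-m$. Then $0\le\psi_i'\le1$, $L\psi_i'\ge\mu'$ on $S_i$, and $\langle1,\mu'\rangle=z_1$. With the index from the claim, $\mu'(v)=P(m-\psi_i)(v)\ge0$. ■

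In particular, the swap rate and optimal functions $g_i$ can be computed by linear programming. Each randomized construction below can therefore be checked and repeated until it succeeds.

The next lemma bounds the swap rate by an energy. It uses the forward-backward martingale decomposition of Lyons and Zheng [15]; see also [18].

**Lemma 2.5** *Let $y$ map $V$ to a Euclidean space, and let $c>0$. Let $N_T$ be the largest number of pairs $0\le s_1<t_1\le s_2<t_2\le\dots\le T$ with $\|y_{X_{t_j}}-y_{X_{s_j}}\|\ge c$ for all $j$. Then $\mathbb E N_T\le80(T+1)\mathcal E(y)/c^2$.*

*Consequently, if each ball $\{u:\|y_u-y_v\|<c\}$ is contained in a cluster of $\mathcal F$, then $\mathrm{swap}(\mathcal F)\le80\,\mathcal E(y)/c^2$.*

**Proof:** Let $D=Py-y$, so $\mathbb E\|D_{X_t}\|^2\le2\mathcal E(y)$. The process $M_t=y_{X_t}-\sum_{j<t}D_{X_j}$ is a martingale with $\mathbb E\|M_T-M_0\|^2\le2T\mathcal E(y)$. Let $M'$ be the same martingale for the reversed walk $X_T,\dots,X_0$. For $s<t$,
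$$2(y_{X_t}-y_{X_s})=(M_t-M_s)-(M'_{T-s}-M'_{T-t})+D_{X_s}-D_{X_t}.$$
For each counted pair, one of the four terms on the right has norm at least $c/2$.

Mark the successive times at which $M$ has moved by at least $c/4$ since the previous mark, starting from time $0$. These are stopping times. By orthogonality of martingale increments, their expected number is at most $32T\mathcal E(y)/c^2$. If $\|M_t-M_s\|\ge c/2$, then $(s,t]$ contains a mark. The same argument applies to $M'$.

The expected number of times with $\|D_{X_t}\|\ge c/2$ is at most $8(T+1)\mathcal E(y)/c^2$, and each time belongs to at most two pairs. Adding the bounds proves the first claim.

For the second claim, whenever forced to swap, move to a cluster containing the ball around the current vertex. ■

Call vectors $x_v$, with one coordinate per cluster, *adapted* to $\{S_i\}$ if $x_v(i)\ge0$ always and $x_v(i)=0$ for $v\notin S_i$.

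**Lemma 2.6** *Given any clustering with swap rate $\rho$ and any real $r\ge1$, one can compute adapted vectors with $\|x_v\|\le1$ and $\mathcal E(x)\le\rho\ln(4r)$, such that $\|x_v\|=1$ whenever $v$ lies in at most $r$ clusters.*

**Proof:** Take optimal $g_i$ from Lemma 2.4(1). Put $\eta=1/(4r)$, $h_i=\max(g_i,\eta)$ and $\tilde x_v(i)=2(\sqrt{h_i(v)}-\sqrt\eta)$. The inequality $4(\sqrt a-\sqrt b)^2\le(a-b)(\ln a-\ln b)$ and Lemma 2.3 give
$$\mathcal E(\tilde x)\le\sum_i\langle\ln h_i,Lh_i\rangle\le\rho\ln(1/\eta).$$
If $v$ lies in at most $r$ clusters, then $\|\tilde x_v\|\ge2(1-\sqrt{r\eta})=1$. Let $x_v$ be the projection of $\tilde x_v$ onto the unit ball. Projection does not increase distances. ■

**Uncrossing to one copy.** We use the rounding of Kleinberg and Tardos [12]. Given probability vectors $p_v$, it assigns each $v$ a random label in the support of $p_v$, so that $u$ and $v$ get different labels with probability at most $\|p_u-p_v\|_1$.

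**Proof of Theorem 2.2(a):** Take the unit vectors of Lemma 2.6 and round $p_v(i)=x_v(i)^2$. By Cauchy–Schwarz, $\|p_u-p_v\|_1\le2\|x_u-x_v\|$. So the expected swap rate is at most $2\sqrt{2\mathcal E(x)}$. ■

**Uncrossing to three copies.** Part (b) follows from Lemma 2.6 and the next lemma. The construction adapts rounding by exponential clocks [3, 17]: a vertex keeps the winner and up to two close runners-up.

**Lemma 2.7** *Given unit vectors $x_v$ adapted to $\{S_i\}$, one can find a clustering $S_i'\subseteq S_i$ with overlap at most $3$, total volume at most $(1+\epsilon)\mathrm{vol}(V)$, and swap rate $O(\mathcal E(x)/\epsilon)$.*

**Proof:** Let $\delta=\epsilon/16$. For each $i$ take an independent Poisson process of rate one on $(0,\infty)$. Each of its points $Z$ is a *ticket* with label $i$. The *score* of this ticket at a nonzero vector $x\ge0$ is $x(i)/\sqrt Z$.

Let $a_1\ge a_2\ge\cdots$ be all the scores at $x$, and put $\theta=\max(a_4,(1-\delta)a_1)$. Define $f(x)$, with one coordinate per ticket, by giving a ticket of score $a$ the value
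$$\frac{(a-\theta)_+}{a_1-\theta}.$$
Only the first four tickets of each label matter. Put $v$ into $S_i'$ if some ticket with label $i$ has a positive value at $x_v$.

Then $S_i'\subseteq S_i$, and the overlap is at most $3$. The top ticket at $x_v$ has value $1$, so its cluster contains every $u$ with $\|f(x_u)-f(x_v)\|<1$. By Lemma 2.5, the swap rate is at most $80\,\mathcal E(f\circ x)$.

For fixed $x$, the numbers $a_j^{-2}$ form a Poisson process of rate $\|x\|^2$. Their labels are independent of the scores and of each other, with distribution $x(i)^2/\|x\|^2$. Given the $j$th point of a Poisson process, the earlier points are uniform below it. Therefore, for $0\le z\le1$,
$$\Pr[a_j\ge(1-z)a_1]=(1-(1-z)^2)^{j-1}\le(2z)^{j-1}. \tag{2}$$
Let $A$ be the event $a_2\ge(1-\delta)a_1$, so $\Pr[A]\le2\delta$. A vertex gets more than one copy only on this event. The expected excess volume is thus at most $4\delta\,\mathrm{vol}(V)=\epsilon\,\mathrm{vol}(V)/4$.

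To bound the energy, fix $u,v$ and move along the segment $x(t)=(1-t)x_u+tx_v$. Its points have squared norm at least $1/2$. Each score is an affine function of $t$. Positive scores with the same label are distinct, and different labels have independent continuous multipliers. So almost surely no three scores meet at a positive height. Hence $a_1>\theta$ on all of $[0,1]$, and $f(x(t))$ is Lipschitz in $t$.

Fix $t\in(0,1)$. Almost surely there are no ties at $t$. Using dots for derivatives in $t$, let
$$m=\max_{j\le4}|\dot a_j/a_j|,\qquad Y=1-a_4/a_1 .$$
Only the values of the second and third tickets can be changing, and only on the event $A$. Each has derivative at most $4a_1m/(a_1-\theta)=4m/\min(\delta,Y)$ in absolute value. So
$$\|\dot f\|^2\le32m^2\left(\mathbf 1_A\,\delta^{-2}+Y^{-2}\right).$$
The number $m$ depends only on the labels, so it is independent of $A$ and $Y$. Summing over the labels with $x(i)>0$,
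$$\mathbb E m^2\le4\sum_i\frac{x(i)^2}{\|x\|^2}\cdot\frac{\dot x(i)^2}{x(i)^2}\le8\|x_u-x_v\|^2 .$$
By (2) with $j=4$,
$$\mathbb E Y^{-2}\le4+\int_4^\infty8z^{-3/2}\,dz=12.$$
This is the step that needs three copies; with two, the integral diverges.

Integrating over $t$ and using Cauchy–Schwarz gives $\mathbb E\|f(x_u)-f(x_v)\|^2=O(1/\epsilon)\|x_u-x_v\|^2$. By Markov's inequality, the bounds on the total volume and on the swap rate hold together with probability at least $1/2$. ■

**Uncrossing to many copies.** We cut each $g_i$ into $O(\log r/\log s)$ horizontal layers and sample the layers. Where the sample is too sparse or too dense, the walk falls back on a clustering from part (b).

**Proof of Theorem 2.2(c):** For $s<23$ use part (b). Otherwise let $\sigma=\lfloor\sqrt{(s-3)/5}\rfloor\ge2$. Put $\theta_j=\sigma^j/(2r)$ and $J=\lceil\log_\sigma(2r)\rceil=O(\log r/\log s)$. Take optimal $g_i$ from Lemma 2.4(1). For $0\le j<J$ define
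$$h_{ij}=\min(g_i,\theta_{j+1})-\min(g_i,\theta_j),\qquad n_{ij}=\frac2{\theta_j}\Big(\min(g_i,\theta_j)-\min(g_i,\theta_j/2)\Big).$$
We have $\sum_{ij}h_{ij}=\sum_i(g_i-\theta_0)_+\in[1/2,1]$. The function $n_{ij}$ lies in $[0,1]$, equals $1$ where $h_{ij}>0$, and vanishes unless $\theta_j<2g_i$. By Lemma 2.3,
$$\mathrm{flux}(h_{ij})\le\mathrm{flux}(g_i),\qquad\mathcal E(h_{ij})\le\theta_{j+1}\mathrm{flux}(g_i),\qquad\mathcal E(n_{ij})\le2\,\mathrm{flux}(g_i)/\theta_j. \tag{3}$$

Sample each pair $(i,j)$ independently with probability $p_j=\min(1,\sigma^2\theta_j)$. With sums over the sampled pairs, define
$$H=\sum h_{ij}/p_j,\qquad N=\sum n_{ij},\qquad y=\big(H-\mathbb EH,\ (N-\mathbb EN)/\sigma^2\big).$$
If $p_j<1$ then $h_{ij}/p_j\le1/\sigma$, so $\mathrm{Var}\,H(v)\le1/\sigma$. Summing a geometric series,
$$\mathrm{Var}\,N(v)\le\mathbb EN(v)\le\sum_i\ \sum_{j:\,\theta_j<2g_i(v)}\sigma^2\theta_j\le4\sigma^2.$$
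Together with (3) and independence, this gives
$$\mathbb E\|y_v\|^2\le3/\sigma,\qquad\mathbb E\,\mathcal E(y)\le J\rho/\sigma+2J\rho/\sigma^2\le J\rho. \tag{4}$$
Let $W=\{v:\|y_v\|<1/4\}$. On $W$ we have $H>1/4$ and $N<5\sigma^2$.

We use two auxiliary clusterings. The first, $\mathcal F_1$, consists of the supports of the sampled $h_{ij}$ and the set $\{H<1/4\}$. The sampled functions $4h_{ij}/p_j$, together with $(1-4H)_+$, sum to at least $1$. The last function has flux at most $4\,\mathrm{flux}(H)$. So Lemma 2.4(2) and (3) give $\mathbb E\,\mathrm{swap}(\mathcal F_1)\le8J\rho$. The second, $\mathcal F_2=\{S_i''\}$, is obtained from part (b) with $\epsilon=1$, before the sampling.

The output is
$$S_i'=S_i''\cup\{v\in W: h_{ij}(v)>0\text{ for some sampled pair }(i,j)\}.$$
Its overlap is at most $3+5\sigma^2\le s$.

To route the walk, simulate the optimal policies of Lemma 2.4 for $\mathcal F_1$ and $\mathcal F_2$ side by side. Follow the first until $\|y_{X_t}\|\ge1/4$. Then follow the second until $\|y_{X_t}\|\le1/8$, and repeat. While we follow the first policy, $X_t\in W$. That policy is then in a sampled layer $(i,j)$, and we use $S_i'$. While we follow the second policy, $\|y_{X_t}\|>1/8$.

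There are three kinds of swaps:

- Swaps of the first policy have expected rate at most $8J\rho$.
- Changes of policy have expected rate $O(J\rho)$, by Lemma 2.5 and (4).
- A swap of the second policy at $v$ is paid only if $\|y_v\|>1/8$. By (4), this has probability $O(1/\sigma)$ over the sampling. These swaps have expected rate $O(\rho\log r/\sigma)$.

The sum is $O(\rho\log r/\log s)$. ■

**Corollary 2.8** *On the graphs of Lemma 2.1, the three bounds of Theorem 2.2 are tight up to constants, with $\epsilon\ge1/\ell$ in part (b). This holds even for arbitrary clusters of volume at most $\mathrm{vol}(V)/12$.*

**Proof:** Here $\rho\log r=O(1/\ell^2)$, so part (a) is tight by Lemma 2.1(2). Next apply part (a) to a clustering with overlap $s$ and swap rate $\rho'$. We get $\rho'\log s=\Omega(1/\ell^2)$, so part (c) is tight.

Finally, take a clustering with overlap $3$, total volume at most $(1+\epsilon)\mathrm{vol}(V)$ and swap rate $\rho'$. Round it as in part (a), with $\mathcal E(x)=O(\rho')$. If $u$ and $v$ have one copy each, then $\|p_u-p_v\|_1=\|x_u-x_v\|^2$. All other steps of the walk have total probability at most $2\epsilon$. By Cauchy–Schwarz, the partition has expected swap rate $O(\rho'+\sqrt{\epsilon\rho'})$. Hence $\rho'=\Omega(1/(\epsilon\ell^2))$. ■

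**Corollary 2.9** *Every unweighted planar graph of bounded degree has a clustering with volumes at most $B$, overlap at most $3$, total volume at most $(1+\epsilon)\mathrm{vol}(V)$, and swap rate $O(1/(\epsilon B))$.*

**Proof:** Let $m=\lfloor B/\max_v\deg(v)\rfloor$. We may assume that $m$ exceeds a large constant. Kelner, Lee, Price and Teng [9] construct vertex weights $\omega\ge0$ with $\sum_v\omega(v)^2=1$ such that any $m$ vertices have average vertex-weighted distance $\Omega(\sqrt{m/n})$. Give each edge $uv$ length $\omega(u)+\omega(v)$, and let $d$ be the path metric. Then $\sum_{uv\in E}d(u,v)^2=O(1)$. For some $D=\Omega(\sqrt{m/n})$, every set of diameter at most $D$ has fewer than $m$ vertices, and so has volume at most $B$.

By [11, 24], there is a random partition $\Pi$ into sets of diameter at most $D$ in which each ball of radius $cD$ is uncut with probability at least $1/2$. Here $c>0$ is an absolute constant. For each outcome $\Pi$ and each $C\in\Pi$, put
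$$x_v(\Pi,C)=\sqrt{\Pr[\Pi]}\cdot\min\{cD,\ d(v,V\setminus C)\}.$$
Then $\|x_v\|^2\ge c^2D^2/2$ and $\|x_u-x_v\|^2\le2d(u,v)^2$. After normalizing to unit length, the energy is $O(1/(nD^2))=O(1/B)$. Apply Lemma 2.7. ■

In the square grid, every set of volume at most $B$ has conductance $\Omega(1/\sqrt B)$. So there the gain from overlap is quadratic.

## 3 The overlapping clustering problem with unbounded count

We now give the approximation scheme for SwapUnbound.

**Theorem 3.1** *For every rational $b>1$ there is a deterministic algorithm that finds at most $n$ clusters, each of volume at most $b^2B$, with swap rate at most*
$$(1+\epsilon)\,\frac{b+1}{b-1}\cdot\mathrm{OPT}_\infty .$$
*Its running time is polynomial in $1/\epsilon$ and the encoding length of $G$, $B$ and $b$.*

The choices $b=1+\epsilon/3$ and $b=1+2/\epsilon$ give the last two rows of Table 1, after rescaling $\epsilon$.

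**Outline of our approach.** Lemma 2.4(3) expresses $\mathrm{OPT}_\infty$ as a linear program with $n$ variables and exponentially many constraints. Since the variables $\mu(v)$ are nonnegative, they can be read as rates at which the walk is killed. A violated constraint then corresponds to a small set in which the walk is likely to die. The probability of dying before leaving $S$ is a supermodular function of $S$. So the Lagrangian version of the separation problem can be solved exactly. The passage from a Lagrangian optimum to a bicriteria guarantee is as in the work of Hayrapetyan et al. [8] on unbalanced cuts.

**Details of the approach.** If $b^2B\ge\mathrm{vol}(V)$, output $\{V\}$. Assume otherwise. For $S\ne V$, let $\tau_S$ be the first time at which the walk is outside $S$. For $\mu\ge0$, define the *reward*
$$R_\mu(v,S)=\mathbb E\Big[\sum_{t<\tau_S}\mu(X_t)\ \Big|\ X_0=v\Big].$$
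It is linear in $\mu$, and its coefficients are found by solving a linear system.

If $\psi:V\to[0,1]$ and $L\psi\ge\mu$ on $S$, then optional stopping gives $R_\mu(v,S)\le\psi(v)-\mathbb E\psi(X_{\tau_S})\le1$. Conversely, $\psi=R_\mu(\cdot,S)$ satisfies $L\psi=\mu$ on $S$. So Lemma 2.4(3) becomes
$$\mathrm{swap}(\mathcal F)=\max\{\langle1,\mu\rangle:\ \mu\ge0,\ R_\mu(v,S)\le1\text{ for all }v\in S\in\mathcal F\}. \tag{5}$$
Taking $\mathcal F$ to be all sets of volume at most $B$ gives $\mathrm{OPT}_\infty$. Put $\alpha=(b+1)/(b-1)$.

**Lemma 3.2** *Given a nonzero rational $\mu\in[0,1]^V$, in polynomial time one can either*

1. *find $v\in S'$ with $\mathrm{vol}(S')\le b^2B$ and $R_\mu(v,S')>1$, or*
2. *conclude that $R_\mu(v,S)\le\alpha$ for all $v$ and all $S$ with $\mathrm{vol}(S)\le B$.*

**Proof:** Let $M=b+1$. Start the walk at $v$, and at each time $t\ge0$ kill it with probability $\mu(X_t)/M$. Let $q(v,S)$ be the probability that it is killed at a time $t<\tau_S$. This too is found by solving a linear system.

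Let $A$ be the set of vertices visited up to and including the time of death. Then $q(v,S)=\Pr[A\subseteq S]$. For each fixed $A$, the indicator of $A\subseteq S$ is supermodular in $S$. Hence
$$f_v(S)=q(v,S)-\frac{\mathrm{vol}(S)}{b(b+1)B}$$
is supermodular. We maximize it over all $v$ and $S$ by submodular function minimization [7]. Let $(v',S')$ be a maximizer.

Now let the walk continue after its death. The expected reward collected before $\tau_S$ and no later than the death is exactly $Mq(v,S)$. Any further reward requires a death before $\tau_S$. So, by the Markov property,
$$Mq(v,S)\le R_\mu(v,S)\le Mq(v,S)+q(v,S)\max_uR_\mu(u,S). \tag{6}$$

Suppose first that $f_{v'}(S')>1/M$. Since $q\le1$,
$$\mathrm{vol}(S')<(1-1/M)\,b(b+1)B=b^2B .$$
Also $q(v',S')>1/M$. So $v'\in S'$, and $R_\mu(v',S')>1$ by (6). This is outcome 1.

Suppose instead that $f_{v'}(S')\le1/M$. We claim that outcome 2 holds. If not, take $S$ with $\mathrm{vol}(S)\le B$ and $R^*=\max_uR_\mu(u,S)>\alpha$, and let $v$ attain this maximum. By (6),
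$$q(v,S)\ge\frac{R^*}{M+R^*}>\frac\alpha{M+\alpha}=\frac1b .$$
Then $f_v(S)>\frac1b-\frac1{b(b+1)}=\frac1M$, a contradiction. ■

**Proof of Theorem 3.1:** We use the ellipsoid method [7] with approximate separation, as in [4]. For a target $z>0$, search for $\mu\in[0,1]^V$ with $\langle1,\mu\rangle\ge z$. Apply Lemma 3.2 to each candidate. In outcome 1, add the violated constraint $R_\mu(v,S')\le1$ and continue. In polynomial time, the run ends in one of two ways.

- Outcome 2 occurs. Then $\mu/\alpha$ is feasible in (5) for all sets of volume at most $B$, so $\mathrm{OPT}_\infty\ge z/\alpha$.
- The added constraints make the search infeasible. Let $\mathcal F$ consist of the sets found and all singletons. The singleton constraints imply $\mu\le1$, so (5) gives $\mathrm{swap}(\mathcal F)<z$.

For $z=2$ the run ends in the second way. The expected exit time from any proper subset is at most $n\,\mathrm{vol}(V)$. So for $z\le1/(n\,\mathrm{vol}(V))$, the constant function $\mu=z$ satisfies every constraint, and the run ends in the first way.

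Start from $z=2$ and divide $z$ by $1+\epsilon$ until a run ends in the first way. The clustering from the preceding run has swap rate at most $(1+\epsilon)\alpha\,\mathrm{OPT}_\infty$.

Finally, program (5) for this clustering has $n$ variables. A basic optimal dual solution selects at most $n$ constraints that give the same optimum. Keep only their clusters. They cover $V$, since otherwise the program would be unbounded. ■

## 4 Other swap-rate clustering problems

The algorithm above may put a vertex into many clusters. To limit the storage, we first build a clustering with $k^{O(1)}$ clusters and then uncross it. For $0\le\delta<1$, let $\lambda(\delta)$ be the minimum of $\mathcal E(x)$ over vectors with
$$\|x_v\|\le1\ \text{ for all }v,\qquad\sum_v\pi(v)\|x_v\|^2\ge1-\delta,\qquad\sum_v\deg(v)\,x_vx_v^{\top}\preceq B\cdot I. \tag{7}$$
This is a semidefinite program in the Gram matrix $X$. The last constraint reads $\Delta^{1/2}X\Delta^{1/2}\preceq B\cdot I$, where $\Delta$ is the diagonal matrix of degrees. For $\delta=0$ it is a weighted form of the eigenvalue bound of Donath and Hoffman [5].

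Vectors of norm at most one that are adapted to clusters of volume at most $B$ satisfy the last constraint. Indeed, for every $z$,
$$\sum_v\deg(v)(z\cdot x_v)^2\le\sum_v\deg(v)\sum_{i:\,v\in S_i}z(i)^2\le B\|z\|^2 .$$
Consider a clustering with volumes at most $B$ and swap rate $\rho$, in which the vertices with more than $r$ copies have measure at most $\delta$. Lemma 2.6 then gives
$$\lambda(\delta)\le\rho\ln(4r). \tag{8}$$

The rounding projects to $O_\epsilon(\log k)$ dimensions, as in [14], and covers the image by overlapping balls.

**Lemma 4.1** *In expected polynomial time one can find a clustering with $k^{O_\epsilon(1)}$ clusters and swap rate $O(\lambda(\delta)/\epsilon^2)$. One cluster $U$, called the leftover, has $\pi(U)\le128\delta/\epsilon$. All others have volume at most $(1+\epsilon)B$.*

**Proof:** Let $x$ be optimal in (7), and let $c=\epsilon/128$. Let $\Gamma$ be a matrix with $d$ rows and independent $N(0,1/d)$ entries. Obtain $y_v$ by projecting $\Gamma x_v$ onto the ball of radius $2$ and appending the coordinate $\|x_v\|$.

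Call an ordered pair $(u,v)$ *spoiled* if $\|x_u-x_v\|>8c$ but $\|y_u-y_v\|<4c$. For this to happen, $\Gamma$ must distort the length of $x_u$, $x_v$ or $x_u-x_v$ by a factor of at least $2$. That has probability $e^{-\Omega(d)}$. So for a suitable $d=O(\log(k/\epsilon))$, Markov's inequality gives, with probability at least $1/2$,
$$\mathcal E(y)\le5\lambda(\delta)\qquad\text{and}\qquad\sum_{(u,v)\text{ spoiled}}\deg(u)\deg(v)\le\epsilon B^2/2. \tag{9}$$
Repeat until (9) holds.

Let $U=\{v:\|x_v\|<1-c\}$. By (7), $\pi(U)\le\delta/c$. Among the vertices with $\|x_v\|\ge1-2c$, choose a maximal set of *centers* whose images under $y$ are at least $c$ apart. There are at most $(1+6/c)^{d+1}=k^{O_\epsilon(1)}$ of them. For each center $a$, let $S_a=\{u:\|y_u-y_a\|<2c\}$.

The ball $\{u:\|y_u-y_v\|<c\}$ lies in $U$ if $\|x_v\|<1-2c$, and in some $S_a$ otherwise. So Lemma 2.5 bounds the swap rate.

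It remains to bound $\mathrm{vol}(S_a)$. Each $u\in S_a$ has $\|x_u\|>1-4c$. If $\|x_u-x_v\|\le8c$, then $x_v\cdot x_u/\|x_u\|\ge1-12c$. By (7), these vertices $v$ have volume at most $B/(1-12c)^2\le(1+\epsilon/2)B$. Every other $v\in S_a$ forms a spoiled pair with $u$. By (9),
$$\mathrm{vol}(S_a)^2\le(1+\epsilon/2)B\,\mathrm{vol}(S_a)+\epsilon B^2/2 .$$
This forces $\mathrm{vol}(S_a)\le(1+\epsilon)B$. ■

### 4.1 The SwapOverlap Problem

**Theorem 4.2** *Given an integer $s\ge3$, in expected polynomial time one can find a clustering with overlap at most $s$ and volumes at most $(1+\epsilon)B$ whose swap rate is, for every $r\ge1$,*
$$O_\epsilon\!\left(\log(2r)\Big(1+\frac{\log k}{\log s}\Big)\right)\cdot\mathrm{OPT}_r .$$
*In particular, $s=r$ gives ratio $O_\epsilon(\log(kr))$. For $s=3$ the total volume is at most $(1+\epsilon)\mathrm{vol}(V)$.*

**Proof:** By (8), $\lambda(0)\le\mathrm{OPT}_r\ln(4r)$. Apply Lemma 4.1 with $\delta=0$, so that the leftover is empty. The overlap is at most the number of clusters, $k^{O_\epsilon(1)}$. For $s=3$, apply Theorem 2.2(b). For larger $s$, apply Theorem 2.2(c) unless the overlap is already at most $s$. ■

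### 4.2 The SwapBound Problem

A count-budget limits only the average number of copies. The optimum may replicate a few vertices heavily, and we do not know which. We therefore treat the vertices in $O(\log\log k)$ rounds, allowing more copies as fewer vertices remain.

**Theorem 4.3** *In expected polynomial time one can find at most $2K$ clusters, each of volume at most $(1+\epsilon)B$ and with total volume at most $(1+\epsilon)KB$, whose swap rate is within $O_\epsilon(\log K\log\log k)$ of the optimum of SwapBound.*

**Proof:** Let $\rho$ be the optimum, and let $r=K/k\ge1$. In an optimal clustering, the vertices with more than $r/\delta$ copies have measure at most $\delta$, and no vertex has more than $K$ copies. By (8),
$$\lambda(\delta)\le\rho\ln(4r/\delta)\quad(\delta>0),\qquad\lambda(0)\le\rho\ln(4K).$$
Let $m_j=2^{2^j}$, and let $J=O(\log\log k)$ be the least index with $m_J\ge k$. Put $\delta_j=\epsilon^2/(128m_j^2)$ for $0\le j<J$, and $\delta_J=0$. Then $\lambda(\delta_j)=O_\epsilon(\rho\log(rm_j))$ for all $j\le J$.

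For each $j$, apply Lemma 4.1 with $\delta_j$. The leftover $U_j$ has $\pi(U_j)\le\epsilon/m_j^2$, and $U_J=\emptyset$. Uncross the clustering, including its leftover, to a clustering $\mathcal F_j$ with overlap at most $s_j$, chosen as follows.

- For $j\ge1$, take $s_j=\lfloor2rm_{j-1}\rfloor$.
- For $j=0$ and $r\ge3$, take $s_0=\lfloor r\rfloor$.
- For $j=0$ and $r<3$, take $s_0=3$ and use Theorem 2.2(b).

In every case $\log s_j=\Omega(\log(rm_j))$. Since $m_j\le k^2$,
$$\mathrm{swap}(\mathcal F_j)=O_\epsilon\!\Big(\rho\log(rm_j)\Big(1+\frac{\log k}{\log s_j}\Big)\Big)=O_\epsilon(\rho\log K).$$

Output the non-leftover clusters of $\mathcal F_0$, and the sets $S\cap U_{j-1}$ for the non-leftover clusters $S\in\mathcal F_j$ with $j\ge1$.

To route the walk, simulate optimal policies for all the $\mathcal F_j$. Follow the one of least index $j$ that is not in its leftover. Such an index exists because $U_J=\emptyset$, and $X_t\in U_{j-1}$ if $j\ge1$. We swap only when some simulated policy swaps. So the swap rate is $O_\epsilon(J\rho\log K)$.

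The total volume is at most
$$(1+\epsilon)KB+\sum_{j\ge1}2rm_{j-1}\cdot\frac{\epsilon\,\mathrm{vol}(V)}{m_{j-1}^2}\le(1+3\epsilon)KB.$$
Merge two clusters as long as their volumes sum to at most $(1+3\epsilon)B$. At the end there are at most $2K$ clusters. Replacing $\epsilon$ by $\epsilon/3$ gives the theorem. ■

## 5 Hardness of Swap-Rate Minimization

A problem is *SSE-hard* if the promise problem of SSEH reduces to it. Under SSEH such a problem is NP-hard. Let $\Phi_\eta(a)$ be the conductance of a half-line of measure $a$ in the Gaussian graph with correlation $1-\eta/2$. We use the standard estimate $\Phi_\eta(a)=\Omega(\sqrt{\eta\log(1/a)})$, valid for $a\le1/2$ and $\eta\log(1/a)\le1$.

**Theorem 5.1 (Raghavendra, Steurer and Tulsiani [23, Theorem 3.5])** *For every positive integer $k$ and all $\eta,\gamma>0$, it is SSE-hard to distinguish the following cases.*

- *Yes: there are $k$ disjoint sets with $\pi(S_i)=1/k$ and $\phi(S_i)\le\eta+o(\eta)$.*
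- *No: every $S$ with $0<\pi(S)\le1/2$ has $\phi(S)\ge\Phi_\eta(\pi(S))-\gamma/\pi(S)$.*

**Theorem 5.2** *Fix $\beta\ge1$, an integer $k\ge36\beta^2$ and a sufficiently small $\eta>0$. With $B=\mathrm{vol}(V)/k$, it is SSE-hard to distinguish the following cases.*

- *Yes: some partition into $k$ clusters of volume $B$ has swap rate at most $2\eta$.*
- *No: among clusterings with volumes at most $\beta B$, every partition has swap rate $\Omega(\sqrt{\eta\log k})$. Moreover, for every $s\ge1$, if the vertices with at most $s$ copies have measure at least $1/2$, then the swap rate is $\Omega(\eta\log k/\log(2s))$.*

*The implied constants are absolute.*

**Proof:** Use Theorem 5.1 with $\gamma=\eta/k$. To make the graph connected, let the walk jump to a fresh sample from $\pi$ with probability $\eta^2$. This preserves $\pi$ and changes conductances by at most $\eta^2$. The Yes case follows.

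In the No case, consider any partition in which the parts of measure at most $\beta/k$ cover measure at least $1/2$. Group these parts into sets with measures in $[\beta/k,3\beta/k]$. Since $3\beta/k\le1/(2\sqrt k)$, each group has conductance $\Omega(\sqrt{\eta\log k})$. So a step of the walk crosses the partition with probability $\Omega(\sqrt{\eta\log k})$. This proves the claim about partitions.

Now take a clustering as in the second claim, with swap rate $\rho$. Apply Lemma 2.6 with parameter $s$. Put $p_v(i)=x_v(i)^2$, and give an extra label the mass $1-\|x_v\|^2$. Then $\|p_u-p_v\|_1\le4\|x_u-x_v\|$.

Kleinberg–Tardos rounding never gives the extra label to a vertex with at most $s$ copies. So it always produces a partition of the kind just considered. The expected crossing probability is at most $4\sqrt{2\rho\ln(4s)}$. Comparing the two bounds proves the claim. ■

This gives the last column of Table 1:

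- For partitions, the gap is $\Omega(\sqrt{\log k/\eta})$. It is arbitrarily large for fixed $k$.
- For overlap $s$, the gap is $\Omega(\log k/\log(2s))$. So for every constant $r$, Theorem 4.2 is tight for all $3\le s\le k$.
- For SwapBound, take $K=k$. With $\beta K$ clusters of volume at most $\beta B$, at least half of the measure has at most $2\beta^2$ copies. For constant $\beta$ the gap is $\Omega(\log K)$.

## 6 Conclusion

For the communication of a random walk, overlap has both advantages that were sought in [10]. Three copies per vertex can square the optimum, and further copies can divide it by the logarithm of their number. Under SSEH, and with a constant-factor violation of the volume-budget, the best ratio is unbounded in terms of $k$ for one copy and is $\Theta(\log k)$ for three. With unlimited copies it is arbitrarily close to one.

Several questions remain. Our algorithms exceed the volume-budget, and we do not know what is possible with exact volumes. Lemma 2.7 does not cover overlap two. A factor of $\log\log k$ separates our bounds for SwapBound, and the bounds for SwapOverlap match only when $r$ is constant. Finally, Theorem 3.1 uses the ellipsoid method, and a fast combinatorial version would be useful.
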